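# On the Collapse of the Computational Domain in Policy Iteration for Nondegenerate Single-Input Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep policy iteration (PI) well defined on a bounded set, Ehring, Azmi and Haasdonk restrict each step to the largest sublevel set of the current value function that fits into the previous domain. We ask whether an accurate initial controller prevents these domains from shrinking to a point. We consider smooth infinite-horizon problems in dimension at least two, with a scalar input that acts at the origin, a stabilizable linearization, and a state cost with positive-definite Hessian at the origin. The initial domain is a small sublevel set of the optimal value function. For every such problem, the domains of exact PI shrink to the origin for a dense $G_\delta$ subset of the smooth initial controllers that are close to the optimal feedback and share its Taylor series at the origin. For some of these controllers, all iterates are nevertheless admissible on one fixed domain. The proof constructs initial errors, arbitrarily small in $C^\infty$, for which PI gains a fixed amount somewhere in each of arbitrarily many steps.

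***Key words—*** policy iteration, invariant domains, Hamilton–Jacobi–Bellman equation, loss of derivatives

***MSC—*** 49L20, 49N35, 49M15, 34E15

## 1. Introduction

Policy iteration (PI) computes an optimal feedback by solving a sequence of linear equations. On a bounded domain, these equations call for closed-loop trajectories that stay in the domain, so the domain is updated together with the controller. This paper studies what remains of it in the limit. We treat problems with a scalar control,

$$
v^*(x)=\inf_{\mathbf u}\int_0^\infty\big[h(\mathbf x)+R\,\mathbf u^2\big]\,\mathrm d\tau,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N, \tag{OCP}
$$

and impose the following conditions throughout.

**Assumption 1.1.** The vector fields $f,g$ and the positive-definite function $h$ are of class $C^\infty$, $R>0$, and $f(0)=0$. The Hessian $D^2h(0)$ is positive definite, the pair $(Df(0),g(0))$ is stabilizable, and $g(0)\neq0$.

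A controller–domain pair $(u,\Omega)$ is *admissible* if $0\in\Omega$, $u(0)=0$, the closed loop leaves $\Omega$ forward invariant, and the origin is locally exponentially stable and attracts $\Omega$. Let $(u_0,\Omega_{-1})$ be admissible, with $u_0$ smooth and $\Omega_{-1}$ bounded. The domain-aware PI of Ehring, Azmi and Haasdonk [1, Algorithm 4.2] first solves the generalized Hamilton–Jacobi–Bellman equation on $\Omega_{s-1}$ and improves the controller:

$$
\langle f+gu_s,\nabla v_s\rangle+h+Ru_s^2=0,\quad v_s(0)=0,\qquad u_{s+1}=-\tfrac1{2R}\langle g,\nabla v_s\rangle. \tag{1.1}
$$

It then passes to the largest sublevel set that fits:

$$
c_s=\sup\big\{c:\operatorname{cl}\{x\in\Omega_{s-1}:v_s(x)<c\}\subset\Omega_{s-1}\big\},\qquad \Omega_s=\{x\in\Omega_{s-1}:v_s(x)<c_s\}. \tag{1.2}
$$

This is [1, Definition 4.1] after taking the union over its auxiliary parameter. Every $v_s$ is smooth, every pair $(u_{s+1},\Omega_s)$ is admissible, and $v^*\le v_{s+1}\le v_s$ on $\Omega_s$ [1, Theorems 2.4, 4.3, 4.4]. We run the iteration exactly and without a stopping criterion.

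The convergence theorem of [1] applies to subdomains of $\Omega_\infty=\bigcap_s\Omega_s$. Its authors note that this set might be $\{0\}$, observe numerically that it is larger for a Van der Pol oscillator, and call for criteria that exclude the degeneration. Since PI is a Newton method, a good initial guess is the natural candidate. This suggests two questions.

1. Does a sufficiently accurate smooth initial controller keep the domains from collapsing?
2. If they collapse, must the iterates lack a common invariant domain?

Theorem 6.2 answers both negatively for **every** problem with $N\ge2$ that satisfies Assumption 1.1. Start from a small sublevel set of $v^*$. Among the smooth controllers that are near the optimal feedback $u^*$ and agree with it to infinite order at the origin, $\Omega_\infty=\{0\}$ is the generic outcome in the sense of Baire. For some of them, PI could instead have been run forever on one fixed domain. For $N=1$ the same class of controllers never produces a collapse.

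The closest earlier work besides [1] is that of Lee, Park and Choi [2]. They also use nested sublevel sets and prove convergence on their intersection under additional hypotheses. To our knowledge, no collapse has been exhibited before under Assumption 1.1. The classical analyses [3, 4] keep the domain fixed, and Kleinman's iteration [5] concerns linear controllers. The loss of one derivative per step in (1.1) is discussed in [1, 6]. For viscous equations, geometric and locally quadratic convergence hold [7]. In contrast, the increments in Part (2) of Theorem 6.2 are not summable in the supremum norm on any neighbourhood of the origin.

The proof borrows three tools: Coron's idea of perturbing a nontrivial loop instead of the rest state [8], conormal seminorms [9, §18.2], and Fenichel's slow manifolds [10, 11].

Section 2 identifies the loss of level with the size of a PI step. Section 3 reduces PI locally to a system of transport equations. Section 4 constructs many steps of a fixed size, and Section 5 obtains them from data that are small in $C^\infty$. Section 6 proves the main theorem, and Section 7 discusses its scope. The auxiliary lemmas are proved in the appendix.

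## 2. The levels of the nested domains

Near the origin, the graph of $\nabla v^*$ is the stable manifold of a hyperbolic equilibrium of the associated Hamiltonian system [12]. Hence $v^*$ is smooth there, $D^2v^*(0)$ is positive definite, and $F:=f+gu^*$ has a Hurwitz Jacobian at $0$. Fix $c^*>0$ so small that the component $\Omega$ of $\{v^*<c^*\}$ containing $0$ is bounded and $v^*$ is smooth near $\operatorname{cl}\Omega$. The Hamilton–Jacobi–Bellman equation gives

$$
\langle f+gu,\nabla v^*\rangle+h+Ru^2=R(u-u^*)^2\qquad\text{for all }u\in\mathbb R. \tag{2.1}
$$

Call a function *flat* on a set if it vanishes there with all its derivatives. Let $\mathcal F$ be the Fréchet space of all $\psi\in C^\infty(\operatorname{cl}\Omega)$ that are flat at $0$, and let $\mathcal O\subset\mathcal F$ be the open set defined by $\sup_{x\ne0}R\psi^2/h<\frac12$. We take

$$
u_0=u^*+\psi,\quad\psi\in\mathcal O,\qquad\Omega_{-1}=\Omega.
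$$

By (2.1), $v^*$ decreases along the closed loop at a rate of at least $\frac12(h+Ru_0^2)$. Thus $(u_0,\Omega)$ is admissible, and

$$
v_0\le2v^*,\qquad c_0=\min_{\partial\Omega}v_0\le2c^*. \tag{2.2}
$$

**Theorem 2.1.** *Let Assumption 1.1 hold and let $\psi\in\mathcal O$.*

1. *For all $s\ge0$, $\;c_s-c_{s+1}=\sup_{\Omega_s}(v_s-v_{s+1})$.*
2. *Let $c_\infty=\lim c_s$. If $c_\infty=0$, then $\Omega_\infty=\{0\}$. Otherwise $\Omega_\infty\supset\{x\in\Omega:v^*(x)<c_\infty/2\}$.*
3. *If $N=1$, then $c_\infty>0$.*

*Proof.* **Part (1).** Denote the supremum by $D$. For $c<c_s-D$, the set $\{x\in\Omega_s:v_{s+1}<c\}$ lies in $\{v_s\le c+D\}$, a compact subset of $\Omega_s$. Hence $c_{s+1}\ge c_s-D$.

Along trajectories of $u_{s+1}$, equation (1.1) gives

$$
\tfrac{\mathrm d}{\mathrm d\tau}v_s\le-h,\qquad \tfrac{\mathrm d}{\mathrm d\tau}(v_s-v_{s+1})=-R(u_{s+1}-u_s)^2.
$$

Follow the trajectory through $x\in\Omega_s\setminus\{0\}$ into the past. By the first relation it leaves every compact subset of $\Omega_s$. By the second, $v_{s+1}<c_s-(v_s-v_{s+1})(x)$ on it. Thus $c_{s+1}\le c_s-(v_s-v_{s+1})(x)$.

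**Part (2).** On $\Omega_s$ we have $v^*\le v_s<c_s$, which gives the first claim. The second follows by induction from $v_s\le v_0\le2v^*$.

**Part (3).** Put $E_s=v_s-v^*$. For $x>0$ we have $F<0$, $E_s'\ge0$ and

$$
\big(-F+\tfrac{g^2}{2R}E_s'\big)E_{s+1}'=\tfrac{g^2}{4R}(E_s')^2.
$$

Hence $E_{s+1}\le E_s/2$, and likewise for $x<0$. It follows that $E_s\le2^{-s}v^*$, so $c_{s+1}\ge(1-2^{-s})c_s$ by Part (1). Since $c_1>0$, the limit is positive. ∎

At each point the increments $v_s-v_{s+1}$ are summable. A collapse will come from increments that occur at different points in different steps. The Baire argument also needs the following semicontinuity.

**Lemma 2.2.** *For every $c>0$, the set $\{\psi\in\mathcal O:c_\infty\ge c\}$ is closed in $\mathcal O$.*

*Proof.* See Appendix A.1. ∎

## 3. A local model for the policy iteration

Let $N\ge2$, and let $F$ and $g$ be linearly independent at $\bar x\in\Omega$. Near $\bar x$ choose a function $t$ with $t(\bar x)=0$, $\langle g,\nabla t\rangle=0$ and $\varrho:=-\langle F,\nabla t\rangle>0$. Set

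$$
X=-F/\varrho,\qquad B=g/\sqrt{2R\varrho},\qquad p_j=-\sqrt{2R/\varrho}\,(u_j-u^*),\qquad E_j=v_j-v^*.
$$

Take a hypersurface through $\bar x$ that is tangent to $X$ and transversal to $B$. On it choose coordinates $(t,z)$ with $X=\partial_t$, and let $y$ be the flow time of $B$ from it. The variable $z\in\mathbb R^{N-2}$ is absent if $N=2$. Then

$$
B=\partial_y,\qquad X=\partial_t+b\,\partial_y+d\cdot\partial_z,
$$

where $b$ and $d$ vanish for $y=0$. By (2.1), the iteration (1.1) becomes

$$
V_jE_j=\tfrac12p_j^2,\qquad p_{j+1}=\partial_yE_j,\qquad\text{where }V_j:=X+p_j\partial_y. \tag{3.1}
$$

Repeating the construction with $t/T$ and $z/\sqrt T$ replaces $y$ by $y/\sqrt T$ and $X$ by $TX$. For small $T$, the coordinates therefore cover a box $\mathcal Q=\{|t|,|y|,|z|\le4\}$, arbitrarily close to $\bar x$, on which $|b|,|d|\le|y|/4$.

Multiply $b$ and $d$ by a cutoff that is supported in $|y|,|z|<4$ and equals one for $|y|,|z|\le3$. We then regard $X$ as a field on the slab $t\in[0,1]$, $y\in\mathbb R$, $z\in\mathbb T:=(\mathbb R/10\mathbb Z)^{N-2}$. We write $\theta=(t,z)$. The word *backward* refers to decreasing $t$, which is the direction of physical time.

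A *solution* is a finite or infinite sequence of smooth functions satisfying (3.1). The *iterates* of $p_0$ are the solution on the slab with $E_j=0$ at $t=0$. Since $V_{j+1}(E_j-E_{j+1})=\frac12(p_j-p_{j+1})^2$, they satisfy $E_j\ge E_{j+1}$. Define

$$
\mathcal S(p_0)=\sum_{j\ge0}\sup_y\,(E_j-E_{j+1})\big|_{t=1,\,z=0}.
$$

**Theorem 3.1.** *There are smooth functions $p_0^n$, supported in $\{t\ge\frac12,\ |y|\le\frac14\}$, with $p_0^n\to0$ in $C^\infty$ and $\mathcal S(p_0^n)\to\infty$.*

The proof is completed in Section 5. Here we collect its tools. For any function $\nu$, equation (3.1) can be rewritten as

$$
2P_jP_{j+1}=P_j^2+a_j,\qquad\text{where}\quad Z=X+\nu\partial_y,\quad P_j=p_j-\nu,\quad a_j=\nu^2-2ZE_j. \tag{3.2}
$$

This is Heron's iteration for the square root of $a_j$.

Fix a cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put $\chi_\ell=\chi(y/\ell)$.

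**Lemma 3.2.** *Consider solutions that vanish near $t=0$.*

1. *Let a set $K$ be backward invariant under $V_j$ for $n\le j\le L$. If a second solution has $\tilde p_n-p_n$ flat on $K$, then $\tilde p_j-p_j$ and $\tilde E_j-E_j$ are flat on $K$ for $n\le j\le L$. This remains true if the same forcing terms are added to the relations $p_{j+1}=\partial_yE_j$, $j\ge n$, for both solutions.*
2. *If $p_0=0$ for $|y|\ge\ell/4$, then all its iterates vanish for $|y|\ge\ell/3$.*
3. *If a solution on $\{|y|\le2\ell\}$ satisfies $|p_j|<\ell/4$ for $\ell/2\le|y|\le\ell$ and all $j$, then it agrees on $\{|y|\le\ell/2\}$ with the iterates of $\chi_\ell p_0$.*

*Proof.* See Appendix A.2. ∎

The data will first be small only in a weak sense, which allows concentration near a hypersurface.

**Definition 3.3.** For a smooth function $\gamma(\theta)$, use the coordinates $(\theta,\eta)$ with $\eta=y-\gamma(\theta)$, and put

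$$
\|q\|_{\gamma,i,l}=\max_{i'\le i,\ a+|\alpha|\le l}\ \sup\big|\partial_\eta^{i'}(\eta\partial_\eta)^a\partial_\theta^\alpha q\big|.
$$

The supremum is over the part of $\{|y|\le1\}$ on which $q$ is defined. A sequence of pairs $(\gamma,q)$ is *$i$-null* if $\gamma\to0$ in $C^\infty$ and $\|q\|_{\gamma,i,l}\to0$ for every $l$.

Along an $i$-null sequence, $q\to0$ in $C^i$. By a diagonal argument, Theorem 3.1 follows once the next property is proved for all $i\ge0$.

> $\mathcal P(i)$: For all $t_*\in(0,1)$ and $\ell\in(0,\frac14]$ there is an $i$-null sequence $(\gamma,p_0)$ with $\mathcal S(p_0)\to\infty$, such that $\gamma$ and $p_0$ vanish for $t\le t_*$ and $p_0$ vanishes for $|y|\ge\ell$.

We also need to prescribe a late iterate. A *chain of length $r$* is a solution $(\bar p_j,\bar E_j)_{0\le j<r}$ on $\{|y|\le2\ell\}$ that vanishes near $t=0$ and has $\bar p_r=0$. It is *regular* on a compact time interval $I$ if $\bar p_j\ne\bar p_{j+1}$ for all $j<r$ at all points with $t\in I$.

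**Lemma 3.4.** *Let a chain of length $r\ge1$ be regular on $I$, and let $(\gamma,q)$ run through a sequence that is $i$-null on $\{t\in I\}$.*

1. *Suppose that $q$ is supported at times in the interior of $I$. Then, far enough along the sequence, there are solutions on $\{|y|\le2\ell\}$ with $p_r=q$ that equal the chain for $t\notin I$ and for which every $(\gamma,p_j-\bar p_j)$ is $i$-null.*
2. *Suppose instead that $I=[t'',1]$, that $\bar p_0=0$ on $\{t\in I,\ y=0\}$, and that $\gamma,q$ vanish up to some time later than $t''$. Then the same conclusion holds, and $(\gamma,p_0-\bar p_0)$ is even $(i+1)$-null.*

*Moreover, for every $r$ and every open interval $J\subset(0,1)$ there are arbitrarily $C^\infty$-small chains of length $r$ with the following properties. They are regular on some interval in $J$. Outside a compact subinterval of $J$, all $\bar p_j$ vanish and all $\bar E_j$ are locally constant.*

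*Proof.* See Appendix A.3. ∎

We call these last chains *loops in $J$*.

## 4. Many improvements of a fixed size

The mechanism is as follows. A thin ridge in $E_s$, placed along a surface invariant under $V_s$, holds some orbits of $V_{s+1}$ near that surface. These orbits gain almost nothing in step $s+1$, while their neighbours gain a fixed amount. Thus $E_{s+1}$ has a cliff. In the next step, orbits that start at its upper edge fall down and gain half its height. A much thinner ridge on that edge repeats the process.

The next lemma describes one such layer. On a graph $\Sigma_s=\{y=\gamma_s(\theta)\}$ we use (3.2) with $Z$ tangent to the graph, and we mark traces by a superscript $0$. Thus $a_j^0$ is determined by $E_j^0$, and $P_j^0=V_j(y-\gamma_s)$.

**Lemma 4.1.** *Let $\Sigma_s$ be a smooth graph over a relatively open set $W\subset(0,1]\times\mathbb T$. For small $w>0$, let $(p_j,E_j)_{s<j\le L}$ be solutions over $W$, and let $A_j$ be smooth first integrals of $V_j$. Assume:*

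- *The traces $E_j^0,A_j^0$ do not depend on $w$. They satisfy $Z^0A_{s+1}^0<0$, $a_{s+1}^0>0$, and $2a_j^0-a_{j-1}^0>0$ for $j\ge s+2$.*
- *With $y=\gamma_s+w\sigma$, we have $V_{s+1}(y-\gamma_s)=Y(\theta,\sigma,w)$, where $Y$ is smooth up to $w=0$. The function $Y(\theta,\cdot,0)$ is positive on $[0,\sigma_0(\theta))$ and has a simple zero at $\sigma_0(\theta)>0$.*

*Let $W'\subset W$ be a compact set on which $A_{s+1}^0<0$, such that every backward $Z^0$-orbit from $W'$ reaches $\{A_{s+1}^0=0\}$ within $W$. Then for small $w$ there is a smooth function $\gamma_{s+1}>\gamma_s$ on $W'$, with graph $\Sigma_{s+1}$, such that:*

1. *$A_{s+1}=0$ on $\Sigma_{s+1}$, and $\partial_yA_{s+1}>0$ in the layer $\gamma_s\le y\le\gamma_{s+1}$.*
2. *As $w\to0$, $\gamma_{s+1}\to\gamma_s$ in $C^1(W')$. For $j\ge s+2$, the traces of $A_j$ and $2E_j-E_{j-1}$ on $\Sigma_{s+1}$ converge in $C^1(W')$ to their traces on $\Sigma_s$.*
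3. *Uniformly in the layer, $V_j(y-\gamma_s)\ge(a_{j-1}^0)^{1/2}-o(1)$ for $j\ge s+2$.*

*Proof.* See Appendix A.4. ∎

We first allow an intervention in every step and consider the forced iteration

$$
p_j=\partial_yE_{j-1}+Q_j,\qquad V_jE_j=\tfrac12p_j^2,\qquad E_j|_{t=0}=0\qquad(0\le j\le L), \tag{4.1}
$$

with $E_{-1}=0$. Fix $t_*<t_1<t_2<1$ and a smooth function $m(t)$ that vanishes for $t\le t_1$ and is positive afterwards. Let $I_L<\dots<I_0$ be disjoint compact intervals in $(t_*,t_1)$, so that later steps act at earlier times. Let $\mu_j(t)\ge0$ be smooth, nonzero, and supported in the interior of $I_j$. We take

$$
Q_0=\mu_0-m+\pi_0,\qquad Q_j=\mu_j+\pi_j\quad(j\ge1),
$$

with $\pi_j$ to be chosen. For small $m$ and $\mu_j$, the orbits of $X+(\sum\mu_j-m)\partial_y$ that start in $\{t=0,\ y=0\}$ form a graph $\Sigma_0=\{y=\gamma(\theta)\}$. The function $\gamma$ tends to zero in $C^\infty$ with these data.

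**Theorem 4.2.** *Let $\ell>0$, let $m$ be sufficiently small, and put $\delta=\frac16\int_{t_2}^1m^2\,\mathrm dt$. For every $L$, all intervals $I_j$, and all sufficiently small $\mu_j$, there are smooth $\pi_j$, supported at times in the interior of $I_j$, such that the solution of (4.1) has the following properties.*

1. *For each $s<L$, the function $E_s-E_{s+1}$ increases by more than $\delta$ along a curve in $\{t\ge t_2,\ |y|\le\ell/4\}$ that ends at $t=1$, $z=0$.*
2. *$\partial_yE_j=0$ for $|y|\ge\ell/3$ and all $j$.*

*For any given $l$, the seminorms $\|\pi_j\|_{\gamma,0,l}$ can be made arbitrarily small.*

*Proof.* **Step 1: the unperturbed solution.** A star marks the quantities for $\pi_0=\dots=\pi_L=0$. Each $E_j^*$ depends only on $t$, and $p_j^*=Q_j^*$. We may assume $|\gamma|<\ell/8$. Let $T_j=\max I_j$ and fix $S_j$ with $\mu_j(S_j)>0$. Let $A_j$ be the first integral of $V_j$ that equals $\eta=y-\gamma$ at time $T_j$.

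For $t'\le t_1$, let $C(t')$ be the union of the $X$-orbits with $\eta\le0$ at time $t'$. Along $X$-orbits, $\dot\eta=m-\sum\mu_j+O(\eta)$. Hence each set in the list

$$
C(S_L),\ C(T_L),\ C(S_{L-1}),\ \dots,\ C(S_0),\ C(T_0)=C(t_1)
$$

lies in the interior of the next. For $j\ge1$ and $t\ge T_j$, the set $C(T_j)$ is given by $A_j^*\le0$. Define

$$
\mathcal C_s=\{t\le S_s\}\cup\big(C(S_s)\cap\{y\le\gamma\}\big),\qquad W_s=\{\theta:t\ge t_1,\ (\theta,\gamma(\theta))\in C(S_s)\}.
$$

These sets decrease with $s$. The set $\mathcal C_s$ is backward invariant under $V_j^*$ for $j>s$, and $A_s^*\le0$ on $\mathcal C_s\cap\{t>S_s\}$. The set $W_s$ is compact, and $m$ has a positive minimum on it.

For small $m$ and then small $\mu_j$, we have $W_L\supset\{t\ge t_2\}$ and $\partial_yA_j^*>0$ on $\Sigma_0$. Thus, for $j\ge1$ and $t>t_1$, the derivative of $A_j^*$ along the tangent field $X-m\partial_y$ of $\Sigma_0$ is $-m\,\partial_yA_j^*<0$.

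**Step 2: inserting a ridge.** We choose $\pi_0,\pi_1,\dots$ in turn, keeping the later ones zero. Before $\pi_s$ is chosen, we have $p_s=\mu_s$ and $\partial_yE_s=0$ for $t\in I_s$. There, $A_s$ is a smooth positive multiple of $\eta$.

Fix a smooth function $\phi$ that vanishes on $(-\infty,0]$, such that $\phi'\ge0$ has compact support and $\phi''>0$ on $(0,1]$. Let $\omega(t)$ increase from $0$ to $1$, with $\operatorname{supp}\dot\omega\subset\{t>S_s,\ \mu_s>0\}$. For $M,w>0$ put

$$
\Phi=-M\omega\,w\,\phi(A_s/w),\qquad D=\mu_s-\partial_y\Phi.
$$

For small $w$ we have $D\ge\mu_s>0$ at times in $\operatorname{supp}\dot\omega$. At these times define

$$
\pi_s=\sqrt{D^2+2V_s\Phi}-D,\qquad\text{where }V_s\Phi=-M\dot\omega\,w\,\phi(A_s/w),
$$

and put $\pi_s=0$ otherwise. Here $V_s$ and $A_s$ are those before the change. The identity $\frac12\pi_s^2+D\pi_s=V_s\Phi$ says that adding $\pi_s$ to $p_s$ replaces $E_s$ exactly by $E_s+\Phi$. Earlier steps are unaffected.

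On $I_s$, the operators $\eta\partial_\eta$ and $\partial_\theta$ map $A_s$ to smooth multiples of $A_s$. Hence $\phi(A_s/w)$ and $\phi'(A_s/w)$ have bounded seminorms, and $\|\pi_s\|_{\gamma,0,l}=O(w)$.

**Step 3: the induction hypothesis.** Fix $\varepsilon>0$, small in terms of the unperturbed solution. Just before $\pi_s$ is chosen, we require a smooth function $\gamma_s\ge\gamma$ on $W_s$, with graph $\Sigma_s$, and the following properties.

- **(a)** $p_j=p_j^*$ and $A_j=A_j^*$ on $\mathcal C_s$ for $j\ge s$.
- **(b)** $A_s=0$ and $\partial_yA_s>0$ on $\Sigma_s$.
- **(c)** $\|\gamma_s-\gamma\|_{C^1(W_s)}<\varepsilon$. For $j>s$, the traces of $A_j$ and $2E_j-E_{j-1}$ on $\Sigma_s$ differ from the starred traces on $\Sigma_0$ by less than $\varepsilon$ in $C^1(W_s)$.
- **(d)** On $\mathcal D_s=\{\theta\in W_s,\ \gamma\le y\le\gamma_s\}$ we have $A_s\le0$, and $V_j(y-\gamma)\ge m/2$ for $j>s$.

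For $s=0$ they hold with $\gamma_0=\gamma$. Assume them for some $s<L$.

By (b), $V_s$ is tangent to $\Sigma_s$, so $P_s^0=0$, and (3.2) gives $a_s^0=0$. By (c) and (d), $P_j^0>0$ for $j>s$. Also $\nu^0=-m+O(\varepsilon)$, and $2E_j^*-E_{j-1}^*$ is nonincreasing for $t\ge t_1$. Hence

$$
2a_j^0-a_{j-1}^0=(\nu^0)^2-2Z^0(2E_j-E_{j-1})\ge\tfrac45m^2\qquad(j>s).
$$

It follows that

$$
a_j^0\ge\tfrac25m^2\quad(j>s),\qquad Z^0(E_s-E_{s+1})=\tfrac12a_{s+1}^0\ge\tfrac15m^2. \tag{4.2}
$$

**Step 4: what the ridge leaves unchanged.** Put

$$
W=\{\theta\in W_s:A_{s+1}^*(\theta,\gamma(\theta))<\varepsilon_1\}.
$$

Here $\varepsilon_1>0$ is fixed before $\varepsilon$, so that $\operatorname{cl}W$ lies in the relative interior of $W_s$. This is possible by Step 1, which also gives $W_{s+1}\subset W$.

Start in $\mathcal D_s$ over $W$ and follow any concatenation of backward orbits of the fields $V_j$, $j>s$. Since $P_j^0>0$, the curve cannot leave through $\Sigma_s$. By (d) it reaches $\Sigma_0$ in time $O(\varepsilon)$, while still over $W_s$. There it enters $\mathcal C_s$ and stays.

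The union of $\mathcal C_s$ and all these curves is therefore backward invariant under every $V_j$ with $j>s$, and it lies in $\mathcal C_s\cup\mathcal D_s$. By (a) and (d), $\Phi$ is flat on this union. Lemma 3.2, Part (1), shows that the ridge does not change $E_s$, or $p_j$ and $E_j$ for $j>s$, on $\mathcal C_s$ or on $\mathcal D_s$ over $W$. The same follows for the first integrals $A_j$, $j>s$, whose data are given before time $S_s$. In particular, (a) holds for $s+1$.

**Step 5: the next graph.** Let $\alpha=\partial_yA_s|_{\Sigma_s}$. After the ridge is inserted, the function $Y$ of Lemma 4.1 is smooth up to $w=0$, and

$$
Y(\theta,\sigma,0)=P_{s+1}^0(\theta)-M\alpha(\theta)\,\phi'(\alpha(\theta)\sigma).
$$

For large $M$, its first zero lies in $(0,1/\alpha)$ and is simple. Steps 3 and 4 give the hypotheses on the traces of $E_j$. Step 1 and (c) give those on $A_{s+1}^0$, with $W'=W_{s+1}$. We apply Lemma 4.1 and take $w$ small.

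Parts (1) and (2) of the lemma give (b) and (c) for $s+1$. In the new layer, (d) follows from Parts (1) and (3) and from (4.2), because $\sqrt{2/5}>1/2$. In $\mathcal D_s$ over $W_{s+1}$ the fields are unchanged. From there, backward $V_{s+1}$-orbits reach $\Sigma_0$ within distance $O(\varepsilon)$ of $W_{s+1}$, where $A_{s+1}=A_{s+1}^*<0$. This proves (d) and closes the induction.

**Step 6: the two assertions.** Integrate the last inequality in (4.2) over $[t_2,1]$ along the $Z^0$-orbit that ends at $z=0$. The increase exceeds $\delta$. Ridge $s$ does not change it, ridge $s+1$ changes it by an arbitrarily small amount, and later ridges do not affect $E_s$ or $E_{s+1}$. This proves Part (1).

For Part (2), use the set $K=\{|y|\ge\ell e^{t/4}/4\}$, which is backward invariant under $X$ and contains $\{|y|\ge\ell/3\}$. The function $\partial_yE_0$ is supported near $\Sigma_0$. Let $j\ge1$. During $I_j$, the function $\partial_yE_j$ is also supported near $\Sigma_0$, and at time $T_j$ the function $E_j$ is locally constant on $K$. Afterwards $p_j=0$ on $K$ by induction, so $E_j$ stays locally constant there. ∎

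It is essential that $\delta$ does not depend on $L$. The interventions can now be moved into the initial datum.

**Theorem 4.3.** *Property $\mathcal P(0)$ holds.*

*Proof.* Choose $m$ small and then $L$ with $L\delta$ as large as desired. Take disjoint open intervals $J_L<\dots<J_0$ in $(t_*,t_1)$. For $s\ge1$, choose a very small loop of length $s$ in $J_s$, regular on $I_s\subset J_s$. Choose any $I_0\subset J_0$.

For $t\le t_1$, the function $\gamma$ tends to zero with the $\mu_j$. We may therefore apply Theorem 4.2 with $\mu_j$ and $\pi_j$ so small that Lemma 3.4, Part (1), applies to each $q=Q_s$, $s\ge1$. It gives solutions $(p_j^{(s)},E_j^{(s)})_{j<s}$ near the loops, with $\partial_yE_{s-1}^{(s)}=Q_s$. Put

$$
\hat p_j=p_j+\sum_{s>j}p_j^{(s)},\qquad \hat E_j=E_j+\sum_{s>j}E_j^{(s)}.
$$

Then $\partial_y\hat E_j=\hat p_{j+1}$. The pair $(p_j,E_j)$ vanishes before $J_j$, while the pair with superscript $(s)$ is active only during $J_s<J_j$. Hence $(\hat p_j,\hat E_j)$ solves the unforced system (3.1) on $\{|y|\le2\ell\}$.

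By Theorem 4.2, Part (2), we can arrange $|\hat p_j|<\ell/4$ for $\ell/2\le|y|\le\ell$. Lemma 3.2, Part (3), identifies this solution with the iterates of $\chi_\ell\hat p_0$ on $\{|y|\le\ell/2\}$. Their increments are nonnegative, and for $t\ge t_1$ they differ from those of (4.1) by constants. Thus $\mathcal S(\chi_\ell\hat p_0)\ge L\delta$.

The pair $(\gamma,\chi_\ell\hat p_0)$ is as small as desired in the sense of Definition 3.3 with $i=0$. Since $\ell$ is arbitrary, the claim follows. ∎

## 5. Recovering smoothness of the initial error

Part (2) of Lemma 3.4 gains one normal derivative. It remains to construct small chains to which it applies.

**Lemma 5.1.** *Let $i\ge0$, $r=2i+5$ and $0<t_*<t''<1$. For all small $\ell$ there is a chain of length $r$ on $\{|y|\le2\ell\}$, vanishing for $t\le t_*$, such that:*

1. *It is regular on $[t'',1]$, and $\bar p_0=0$ on $\{t\ge t'',\ y=0\}$.*
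2. *$|\bar p_j|<\ell/4$ for all $j$, and $(0,\chi_\ell\bar p_0)$ is $(i+1)$-null as $\ell\to0$.*

*Proof.* See Appendix A.5. ∎

*Proof of Theorem 3.1.* By Theorem 4.3, it suffices to show that $\mathcal P(i)$ implies $\mathcal P(i+1)$.

Fix a small $\ell$ and the chain of Lemma 5.1. Take a sequence $(\gamma,q)$ from $\mathcal P(i)$ that vanishes up to a time later than $t''$, with $q$ supported in $\{|y|\le\ell/4\}$. Lemma 3.4, Part (2), gives solutions with $p_r=q$. Continue them for $j\ge r$ by the iterates of $q$.

Parts (2) and (3) of Lemma 3.2 give $\mathcal S(\chi_\ell p_0)\ge\mathcal S(q)\to\infty$. Moreover, for every $l$,

$$
\limsup\|\chi_\ell p_0\|_{\gamma,i+1,l}\le\|\chi_\ell\bar p_0\|_{0,i+1,l}.
$$

The right-hand side tends to zero with $\ell$. A diagonal sequence proves $\mathcal P(i+1)$. ∎

## 6. Collapse of the domains

We first transfer Theorem 3.1 to the control problem.

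**Lemma 6.1.** *Let $N\ge2$ and $C>0$, and let $U\subset\Omega$ be nonempty, open and forward invariant under $F$. There are arbitrarily $C^\infty$-small functions $\varphi\in C_c^\infty(U\setminus\{0\})$ with the following property. Whenever PI is run on admissible domains that all contain $U$, with $u_0=u^*+\varphi$ on $U$, we have*

$$
\sum_s\sup_U\,(v_s-v_{s+1})>C.
$$

*Proof.* See Appendix A.6. ∎

**Theorem 6.2.** *Let Assumption 1.1 hold, let $N\ge2$, and let $\Omega$ and $\mathcal O$ be as in Section 2. Run (1.1)–(1.2) from $(u^*+\psi,\Omega)$.*

1. *The set of $\psi\in\mathcal O$ with $\Omega_\infty=\{0\}$ is a dense $G_\delta$ subset of $\mathcal O$.*
2. *There are a domain $\Omega'\subset\Omega$ and functions $\psi\in\mathcal O$, arbitrarily small in $C^\infty$, for which $\Omega_\infty=\{0\}$ although (1.1) can be run on $\Omega'$ with every pair $(u_s,\Omega')$ admissible. For this run and every neighbourhood $U\subset\Omega'$ of the origin,*

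$$
\sum_s\sup_U\,(v_s-v_{s+1})=\infty.
$$

*Proof.* **Part (1).** By Theorem 2.1, Lemma 2.2 and Baire's theorem, it suffices to show that $\{c_\infty<c\}$ is dense for each $c>0$.

Any $\psi\in\mathcal O$ is flat at the origin. It can therefore be approximated by some $\psi'\in\mathcal O$ that vanishes on $U=\{x\in\Omega:v^*<c'\}$, with $0<c'\le c/2$. Add a small $\varphi$ from Lemma 6.1 with $C=2c^*$. If $c_\infty\ge c$ held for $\psi'+\varphi$, Theorem 2.1 would give $U\subset\Omega_\infty$ and

$$
c_0-c_\infty=\sum_s\sup_{\Omega_s}(v_s-v_{s+1})>2c^*.
$$

This contradicts (2.2).

**Part (2).** A small level set of $v^*$ around the origin is connected. The function $\langle g,\nabla v^*\rangle$ changes sign on it, because $g(0)\ne0$ and $D^2v^*(0)$ is positive definite. So $g$ is tangent to the level set at some point.

Near that point, use coordinates in which $g$ is constant, and replace a small piece of the level set by its tangent plane. A cutoff makes this a smooth, $C^1$-small deformation. The new hypersurface bounds a domain $\Omega'$. The field $F$ points strictly into $\Omega'$, and $g$ is tangent to an open piece $\Gamma\subset\partial\Omega'$.

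Choose disjoint nonempty open sets $\Gamma_n$ inside a compact set $\Gamma'\subset\Gamma$. Let $U_n$ consist of the points of $\Omega'$ with $v^*<1/n$ that lie on optimal trajectories from $\Gamma_n$. These sets are disjoint, open and forward invariant. Apply Lemma 6.1 to $U_n$ with $C=n$, and take the functions $\varphi_n$ so small that $\psi=\sum\varphi_n$ converges in $\mathcal F$ to a small element of $\mathcal O$.

If $c_\infty$ were positive, then $U_n\subset\Omega_\infty$ for large $n$, and we would obtain the contradiction of Part (1). Hence $\Omega_\infty=\{0\}$.

For the run on $\Omega'$, we claim that $u_s$ is smooth on $\operatorname{cl}\Omega'$, stabilizes this set, and equals $u^*$ on the optimal trajectories from $\partial\Omega'\setminus\Gamma'$. The last property makes $f+gu_s$ point strictly inward on all of $\partial\Omega'$, since on $\Gamma$ the normal component does not depend on the control.

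The claim holds for $s=0$. If it holds for $s$, then $v_s$ is smooth on $\operatorname{cl}\Omega'$, by [1, Theorem 2.4] on a slightly larger domain. It equals $v^*$ on the stated trajectories, which form a relatively open set, so $u_{s+1}=u^*$ there. Hence $\operatorname{cl}\Omega'$ is invariant under $u_{s+1}$, and $v_s$ is a strict Lyapunov function on it. Local exponential stability follows from [1, Theorem 3.4]. This proves the claim.

Finally, every neighbourhood of the origin contains $U_n$ for large $n$. Lemma 6.1 gives the divergence of the sum. ∎

## 7. Conclusion and outlook

Under Assumption 1.1 with $N\ge2$, neither further conditions on $f,g,h,R$ nor accuracy of a smooth initial controller in any $C^k$ norm can exclude a collapse. This includes linear-quadratic problems started from nonlinear controllers, and the Van der Pol problem of [1, Section 5]. The reason is that rule (1.2) subtracts the largest improvement of every step from the level, and these improvements need not be summable.

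The result concerns the exact, infinite iteration. By Theorem 2.1, fewer than $c_0/\varepsilon$ steps have supremum norm larger than $\varepsilon$. A run with a positive tolerance in that norm therefore stops with a nontrivial domain. In the collapsing case, this domain shrinks to a point as the tolerance tends to zero.

Our initial errors are flat at the origin and hence not analytic. The theorem says nothing about the linear initial controller used in the experiments of [1]. We have not determined whether collapse is generic among all smooth admissible controllers, and we have not treated several inputs.

## A. Proofs

### A.1. Proof of Lemma 2.2

We use the continuity of policy evaluation. Let $(u,U)$ be admissible and let $u^n\to u$ in $C^\infty_{\rm loc}(U)$, with $u^n(0)=0$. Then the costs of $u^n$ converge to the cost of $u$ in $C^\infty_{\rm loc}(U)$. Indeed, for large $n$ one quadratic Lyapunov function serves all closed loops near $0$, and a given compact set reaches that neighbourhood in a common time. The exponential bounds on the derivatives of the flows in [1, Lemma 2.3] are then uniform in $n$, and dominated convergence applies.

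Let $\psi^n\to\psi$ in $\mathcal O$, with $c_\infty^n\ge c$. Along a subsequence, $c_s^n\to\bar c_s\ge c$ for every $s$. Put $U_s=\{x\in\Omega_s:v_s<\bar c_s\}$. We show by induction that $\bar c_s\le c_s$, that each compact subset of $U_s$ lies in $\Omega_s^n$ for large $n$, and that $v_s^n\to v_s$ in $C^\infty_{\rm loc}(U_s)$. For $s=0$ this follows from smooth convergence on $\operatorname{cl}\Omega$ and (2.2).

Assume it for $s$. Then $v_{s+1}^n\to v_{s+1}$ in $C^\infty_{\rm loc}(U_s)$, so Theorem 2.1 gives

$$
v_s-v_{s+1}\le\bar c_s-\bar c_{s+1}\quad\text{on }U_s.
$$

A trajectory of $u_{s+1}$ from $\Omega_s\setminus U_s$ passes through a point with $v_s=\bar c_s$, where $v_{s+1}\ge\bar c_{s+1}$. Thus $v_{s+1}\ge\bar c_{s+1}$ on $\Omega_s\setminus U_s$.

For $c'<\bar c_{s+1}$, the set $\{x\in\Omega_s:v_{s+1}\le c'\}$ therefore lies in $\{v_s\le c'+\bar c_s-\bar c_{s+1}\}$, a compact subset of $U_s$. This gives all three assertions for $s+1$. Hence $c_\infty\ge c$. ∎

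### A.2. Proof of Lemma 3.2

**Part (1).** We have

$$
V_j(\tilde E_j-E_j)=(\tilde p_j-p_j)\big(\tfrac12(\tilde p_j+p_j)-\partial_y\tilde E_j\big).
$$

If the right-hand side is flat on $K$, the derivatives of $\tilde E_j-E_j$ up to any fixed order solve a homogeneous linear system along each $V_j$-orbit in $K$. Their initial values are zero. Induction on $j$ proves the claim.

**Part (2).** Compare with the zero solution on $\{|y|\ge\ell e^{t/4}/4\}$, and use $e^{1/4}<4/3$.

**Part (3).** Apply Part (1) to $\{|y|\le\ell(1-t/2)\}$. This set is backward invariant because $|b+p_j|<\ell/2$ on its lateral boundary. ∎

### A.3. Proof of Lemma 3.4

By the Leibniz and chain rules, $i$-null sequences are preserved by products and by smooth functions that vanish at zero. They are also preserved by $\partial_\theta$ and by the average $q\mapsto\int_0^1q(\theta,\vartheta\eta)\,\mathrm d\vartheta$. Since $\partial_\eta(\eta q)=q+\eta\partial_\eta q$, multiplication by $\eta$ turns an $i$-null sequence into an $(i+1)$-null sequence.

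Take $\nu=-X\eta$ in (3.2). Then $\nu$ converges in $C^\infty$, and $Z=\partial_t+d\cdot\partial_z$ in the coordinates $(\theta,\eta)$.

**Part (1).** Given $p_{j+1}=\partial_yE_j$, equation (3.1) is equivalent to $(p_j-p_{j+1})^2=p_{j+1}^2+2XE_j$. Start with $p_r=q$. For $t\in I$ and $j=r-1,\dots,0$ define

$$
E_j=\bar E_j+\int_\gamma^y(p_{j+1}-\bar p_{j+1})\,\mathrm dy',\qquad p_j=p_{j+1}+\operatorname{sgn}(\bar p_j-\bar p_{j+1})\sqrt{p_{j+1}^2+2XE_j}. \tag{A.1}
$$

If $p_{j+1}-\bar p_{j+1}$ is $i$-null, the integral equals $\eta e_j$ with $e_j$ $i$-null. Then

$$
X(\eta e_j)=\eta Ze_j-\nu(p_{j+1}-\bar p_{j+1})
$$

is $i$-null as well. The radicand thus stays near $(\bar p_j-\bar p_{j+1})^2>0$, and $p_j-\bar p_j$ is $i$-null. Near the ends of $I$ we have $q=0$, and (A.1) reproduces the chain.

**Part (2).** Use (A.1), but add to $E_0$ the solution $k(\theta)$ of

$$
Z(\bar E_0+k)=\tfrac12\nu^2\quad\text{on }\{\eta=0\},\qquad k|_{t=t''}=0.
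$$

For $\gamma=0$ this solution is zero, because $\bar p_0=\nu=0$ on $\{y=0\}$. Hence $k\to0$ in $C^\infty$, and $k=0$ near $t''$. The conclusions of Part (1) persist. Now

$$
a_0=\big[\nu^2-2Z(\bar E_0+k)\big]-2\eta Ze_0.
$$

The bracket converges in $C^\infty$ and vanishes at $\eta=0$. So $a_0/\eta$, as a function of $(\theta,\eta)$, converges in the seminorms of index $i$. By (3.2),

$$
P_0=\eta\cdot\frac{a_0/\eta}{2P_1-P_0}.
$$

The denominator converges in the same seminorms, and its limit at $\eta=0$ is $2\bar p_1\ne0$. Thus $P_0$ converges near $\eta=0$ in the seminorms of index $i+1$. Away from $\eta=0$, the seminorms already control all derivatives.

**Loops.** The empty chain is a loop of length zero. Given a loop of length $r$ that is regular on $I$, take a small bump $q(t)\ge0$ supported in the interior of $I$. Apply Part (1) with $\gamma=0$, for all $i$, and append $E_r=\frac12\int_0^tq^2$. This is a loop of length $r+1$. It is regular on any compact interval on which $q>0$. ∎

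### A.4. Proof of Lemma 4.1

**Coordinates.** Shrink $W$ so that the hypotheses hold on its closure. In the variables $(\theta,\sigma)$, the field $V_{s+1}$ is the smooth fast–slow system

$$
\dot\theta=(1,d),\qquad w\dot\sigma=Y(\theta,\sigma,w).
$$

We use Fenichel's theorem [10; 11, Theorem 2]. If $Y(\theta,\sigma_0(\theta),0)=0$ and $\partial_\sigma Y\neq0$ there, over a compact set, then for every finite $l$ and small $w$ there is a locally invariant graph $\sigma=\sigma_w(\theta)$. It is of class $C^l$ in $(\theta,w)$ up to $w=0$, where it equals $\sigma_0$.

Each step below uses one more $\theta$-derivative, so we fix $l$ large in terms of $L$. Until the last paragraph, bounds include as many $\theta$-derivatives as needed, taken at fixed $\zeta$. Here $\zeta\in[0,w)$, $\xi\in(0,1]$ and $\lambda\in[0,\infty)$ are defined by

$$
y=\gamma_s+\sigma_w\zeta,\qquad\zeta=w(1-\xi),\qquad\xi=e^{-\lambda/w}.
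$$

Choose $\nu$ in (3.2) so that $Z\zeta=0$. Then $\nu=\nu^0+O(w)$, $Z=Z^0+O(w)$, and

$$
V_j=Z+\frac{P_j}{\sigma_w}\partial_\zeta,\qquad V_j(y-\gamma_s)=P_j+\zeta X\sigma_w. \tag{A.2}
$$

By invariance, $P_{s+1}$ vanishes at $\xi=0$. At $w=0$ it equals $Y(\theta,(1-\xi)\sigma_0,0)$. Hence $P_{s+1}=\xi k(\theta,\xi,w)$, where $k$ has bounded derivatives and a positive lower bound.

**The step $s+1$.** Here $V_{s+1}=Z+(k/\sigma_w)\partial_\lambda$, so

$$
\Big(\partial_\lambda+\frac{\sigma_w}kZ\Big)A_{s+1}=0,\qquad\Big(\partial_\lambda+\frac{\sigma_w}kZ\Big)E_{s+1}=\frac{\sigma_w}{2k}(\nu+\xi k)^2.
$$

Put $\kappa(\theta)=\sigma_0(\theta)/k(\theta,0,0)>0$. The coefficients differ by $O(w+e^{-\lambda/w})$ from those of

$$
(\partial_\lambda+\kappa Z^0)\bar A=0,\qquad(\partial_\lambda+\kappa Z^0)\bar E=\tfrac12\kappa(\nu^0)^2.
$$

The difference has integral $O(w)$ over bounded $\lambda$-intervals. Give $\bar A,\bar E$ the initial values $A_{s+1}^0,E_{s+1}^0$.

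Let $\Psi_\lambda$ be the flow of $-\kappa Z^0$. Let $\mathcal R$ consist of the pairs $(\theta,\lambda)$ for which this flow stays in $W$ up to time $\lambda$. Gronwall's inequality for the characteristics and their derivatives gives $A_{s+1}=\bar A+O(w)$ and $E_{s+1}=\bar E+O(w)$, locally uniformly on $\mathcal R$.

The functions $\kappa Z^0\bar A$ and $2\partial_\lambda\bar E=\kappa\big((\nu^0)^2-2Z^0\bar E\big)$ solve the homogeneous limit equation. Therefore

$$
\kappa ZA_{s+1}=(\kappa Z^0A_{s+1}^0)\circ\Psi_\lambda+O(w),\qquad\kappa a_{s+1}=(\kappa a_{s+1}^0)\circ\Psi_\lambda+O(w). \tag{A.3}
$$

The first quantity is negative and the second is positive, both bounded away from zero on compact subsets of $\mathcal R$.

**The later steps.** We show for $j\ge s+2$ that $P_j=k_j/\xi$, where $k_j$ and $a_j$ are bounded and have positive lower bounds, locally uniformly on $\mathcal R$. By (3.2),

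$$
k_{s+2}=\tfrac12\big(\xi^2k+a_{s+1}/k\big),\qquad k_{j+1}=\tfrac12\big(k_j+\xi^2a_j/k_j\big).
$$

So it suffices to deduce the bounds for $a_j$ from those for $k_j$ and $a_{j-1}$. Equation (3.1) gives $V_j(2E_j-E_{j-1})=\nu P_j+\nu^2-ZE_{j-1}$. With $\mathcal L_j=\partial_\zeta+(\sigma_w\xi/k_j)Z$, we obtain

$$
\mathcal L_jA_j=0,\qquad\mathcal L_j(2E_j-E_{j-1})=\sigma_w\Big(\nu+\frac\xi{k_j}(\nu^2-ZE_{j-1})\Big). \tag{A.4}
$$

All coefficients are bounded, and $0\le\zeta<w$. The characteristics thus reach $\Sigma_s$ after changing $\theta$ by $O(w)$, and they stay in a compact subset of $\mathcal R$. Hence $A_j$ and $2E_j-E_{j-1}$ differ from their traces on $\Sigma_s$ by $O(w)$. In particular,

$$
2a_j-a_{j-1}=2a_j^0-a_{j-1}^0+O(w). \tag{A.5}
$$

The right-hand side is positive, which closes the induction.

**The new graph.** By (A.3), $\partial_\lambda A_{s+1}$ has a positive lower bound. Since $\bar A=A_{s+1}^0\circ\Psi_\lambda$, the function $A_{s+1}$ has a zero $\lambda=\Lambda_w(\theta)$ over $W'$. It is bounded in $C^1$ and bounded away from $0$. This defines $\Sigma_{s+1}$, which is smooth as a regular zero set of $A_{s+1}$, and proves Part (1).

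On this graph $\zeta=w(1-e^{-\Lambda_w/w})$, which tends to zero in $C^1(W')$. By (A.4), the $\zeta$-derivatives of $A_j$ and $2E_j-E_{j-1}$ are bounded for $j\ge s+2$. This proves Part (2).

For Part (3), use (A.2). If $\lambda\le\sqrt w$, then (A.3) and (A.5) give $a_{j-1}=a_{j-1}^0+o(1)$, and (3.2) gives $P_j\ge\sqrt{a_{j-1}}$. If $\lambda\ge\sqrt w$, then $P_j=k_j/\xi\to\infty$ uniformly. ∎

### A.5. Proof of Lemma 5.1

Put $\epsilon=\ell^{i+2}$, so that $\epsilon^2=\ell^{r-1}$. We seek the chain in the form $\bar p_j=\epsilon^{2^j}q_j$ and $\bar E_j=\epsilon^{2^{j+1}}G_j$. Then (3.1) becomes

$$
q_{j+1}=\partial_yG_j,\qquad q_j=\epsilon^{2^j}q_{j+1}\pm\sqrt{\epsilon^{2^{j+1}}q_{j+1}^2+2XG_j}. \tag{A.6}
$$

**A reference solution for $\epsilon=0$.** Let $A$ be the first integral of $X$ with $A=y$ at $t=0$. On $\{y=0\}$ we have $A=0$ and $\partial_yA>0$. Set $\hat G_0=A$ and $\hat q_{j+1}=\partial_y\hat G_j$, where $X\hat G_j=\frac12\hat q_j^2$ for $1\le j<r$. By adding a multiple of $A$ to each $\hat G_j$ in turn, we arrange $\hat q_j>0$ on $\{y=0\}$.

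**Values on $y=0$.** Fix $t_*<\tau_0<\dots<\tau_r<t'<t''$. For $j\ge1$, let $\rho_j(t)$ be smooth, zero up to $\tau_j$, and positive afterwards. Let

$$
\rho_0=\exp\big(-1/((t-\tau_0)(t''-t))\big)\quad\text{on }(\tau_0,t''),\qquad\rho_0=0\quad\text{elsewhere}.
$$

Let $\omega(t)$ increase smoothly from $0$ to $1$ within $[\tau_r,t']$, and put

$$
\beta_0=\tfrac12\int_0^t\rho_0^2,\qquad\beta_j=\tfrac12(1-\omega)\int_0^t\rho_j^2+\omega\,\big(\hat G_j|_{y=0}+C\big)\quad(1\le j<r).
$$

For large $C$ we have $\partial_t\beta_j>0$ whenever $j\ge1$ and $t>\tau_j$.

**The chain.** Start from $q_r=0$ and put $G_j=\beta_j+\int_0^yq_{j+1}\,\mathrm dy'$. Define $q_j$ by (A.6), with the plus sign for $j\ge1$ and the minus sign for $j=0$.

For $t\le\tau_{j+1}$ we have $q_{j+1}=0$ and $q_j=\pm\rho_j(t)$. On $\{y=0\}$ the radicand is at least $2\partial_t\beta_j$. Hence, for $j\ge1$, the function $q_j$ is smooth in $(\epsilon^2,t,y,z)$ on a fixed strip around $y=0$, and its radicand is positive for $t\ge t'$. The function $q_0$ is likewise smooth, uniformly in $\epsilon$, for $t\le t'$.

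Now let $t\ge t'$. The field $X$ preserves the order of vanishing at $y=0$, and $\beta_j-\hat G_j|_{y=0}$ is constant for $j\ge1$. At $\epsilon=0$, downward induction therefore gives $q_j-\hat q_j=O(y^{r-j})$ for $j\ge1$. So $H=\int_0^yq_1\,\mathrm dy'$ satisfies $H-A=O(y^r)$ at $\epsilon=0$.

Also $XH=0$ on $\{y=0\}$ for every $\epsilon$. Thus $XH=y^rH_1+\epsilon^2yH_2$ with smooth $H_1,H_2$. For $|y|\le2\ell$, the radicand for $j=0$ is

$$
\rho_0^2+\epsilon^2\big(q_1^2+O(\ell)\big)=:\rho_0^2+\tilde\rho^2,\qquad\tilde\rho>0.
$$

The error bound includes all derivatives in $(\theta,y/\ell)$. For $t\ge t''$ and $y=0$ we get $q_0=\epsilon q_1-\epsilon|q_1|=0$. This proves Part (1).

In the variables $(\theta,y/\ell)$, all derivatives of $\tilde\rho$ are $O(\tilde\rho)$. All derivatives of $\rho_0$ are $O(\rho_0^{1-\vartheta})$ for every $\vartheta>0$. The $n$-th derivatives of the Euclidean norm are homogeneous of degree $1-n$. By the chain rule, all derivatives of $(\rho_0^2+\tilde\rho^2)^{1/2}$, and hence of $q_0$, are bounded in these variables. Thus

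$$
\|\chi_\ell\bar p_0\|_{0,i+1,l}=O(\epsilon\ell^{-i-1})=O(\ell),\qquad|\bar p_j|=O(\epsilon)=o(\ell),
$$

which proves Part (2). ∎

### A.6. Proof of Lemma 6.1

The matrix $DF(0)$ is invertible and $g(0)\neq0$. By the implicit function theorem, the points near $0$ at which $F$ is a multiple of $g$ form a curve. The open set $U$ contains points arbitrarily near $0$, and $N\ge2$, so it contains a point $\bar x$ at which $F$ and $g$ are independent.

Take the box $\mathcal Q\subset U\setminus\{0\}$ of Section 3 around $\bar x$. The function $t$ decreases along optimal trajectories in a fixed neighbourhood of $\bar x$. If $\mathcal Q$ is small, a trajectory from $\mathcal Q$ has $v^*<\min_{\mathcal Q}v^*$ when it leaves that neighbourhood. Hence optimal trajectories from $\mathcal Q\cap\{t<\frac12\}$ never meet $\mathcal Q\cap\{t\ge\frac12\}$.

Take a small $p_0$ from Theorem 3.1 with $\mathcal S(p_0)>C$. Extend it across $t=1$ by Seeley's continuous linear extension operator for $C^\infty$ functions on a half space [13]. Multiply the extension by a fixed cutoff that is supported in the interior of $\mathcal Q$ and equals one near

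$$
K=\{0\le t\le1,\ |y|\le1-t/2,\ |z|\le2-t\}.
$$

Let $\varphi$ be the result multiplied by $-\sqrt{\varrho/(2R)}$.

The points of $U$ whose optimal trajectories avoid $\operatorname{supp}\varphi$ form an open, forward-invariant set. By induction, $u_s=u^*$ and $v_s=v^*$ on it. The actual iterates therefore solve (3.1) near $K$ and vanish near $t=0$.

The model iterates vanish for $|y|\ge\frac13$, and $|d|\le1$, so $K$ is backward invariant under their fields. By Lemma 3.2, Part (1), the two sequences agree on $K$. This set contains all points that contribute to $\mathcal S(p_0)$, which proves the lemma. ∎
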